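\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{defnn}{Definition}

\DeclareMathOperator{\sP}{P}
\DeclareMathOperator{\sE}{E}
\DeclareMathOperator{\Li}{Li_2}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\rd}{\mathop{}\!\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{\mathrm{D}}{=}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\sym}{\mathbin{\triangle}}
\newcommand{\calpha}{c_*^\alpha}
\newcommand{\Mn}{M_n^\alpha}

\title{A short proof that belief propagation is asymptotically optimal\\
for random many-to-one matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
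\maketitle

\begin{abstract}
Give independent exponential weights of equal mean to the edges of the complete
bipartite graph with sides of sizes $n$ and $\lceil n/\alpha\rceil$, where
$\alpha>1$ is fixed. Khandwawala found the limit of the expected minimum cost
of a many-to-one matching. He also showed that the output of belief propagation
(BP), started from zero messages, can be patched to attain this limit when
first $n$ and then the number of iterations tend to infinity. We give a short,
self-contained proof of both theorems. On every instance, half of the BP
messages are monotone in time. This gives a deterministic lower bound on the
optimal cost, and a bound on the number of vertices that need patching. Both
bounds are sums over edges, and we evaluate them from the one-dimensional
distributions of the messages. The proof uses no infinite tree, involution
invariance or endogeny.
\end{abstract}

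\section{Introduction}
Let $A$ and $B$ be finite sets with $|A|\ge|B|$. A \emph{many-to-one matching}
is a set of edges in $A\times B$ that meets every vertex of $A$ exactly once
and every vertex of $B$ at least once. Equivalently, it is the graph of a
surjection from $A$ to $B$. Given edge-weights $\xi_e\ge0$, the \emph{cost} of
an edge set $S$ is $\xi(S)=\sum_{e\in S}\xi_e$. Minimum cost many-to-one
matchings are used in genome sequencing \cite{BKSS} and to compare finite sets
of points \cite{EM}.

Khandwawala \cite{K} studied this problem for $|A|=n$ and
$|B|=\lceil n/\alpha\rceil$, with $\alpha>1$ fixed and independent, identically
distributed (i.i.d.) exponential weights. He computed the limit of the expected
optimal cost, and proved that a belief propagation (BP) algorithm is
asymptotically optimal. We reprove these two theorems by an elementary argument
on the finite graph, without assuming any result of \cite{K} or of the papers
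on which it builds.

\section{Background and overview of the methods}
The proof in \cite{K} follows the objective method, which Aldous \cite{A}
developed for the assignment problem. Salez and Shah \cite{SS} applied this
method to BP for that problem, and Khandwawala and Sundaresan \cite{KS} to BP
for edge-cover. One passes to an infinite limit tree, and constructs a
stationary message process on it from a recursive distributional equation
(RDE). The resulting matching is shown to be optimal among involution invariant
matchings. To connect it with BP, one proves that the process is endogenous in
the sense of \cite{AB}, and determines the domain of attraction of the RDE.
Finally, the conclusions are transferred to the finite graph.

There is also a combinatorial approach to such limits. Subtracting from each
weight the smallest weight at its endpoint in $A$ turns our problem into an
assignment problem with zero and exponential entries. Linusson and W\"astlund
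\cite{LW} proved an exact formula for such problems; see also \cite{HW} for
edge-cover. This offers another route to the limit cost, but it rests on the
proof of that formula and does not address BP.

Our starting point is that the BP update reverses order \cite{SS}, and that the
messages sent from $B$ start at their least possible value. Monotone iteration
from an extreme initial condition is a familiar device. W\"astlund \cite{W}
used it for minimum matching, and Kang and Liu \cite{KL} used it recently to
construct monomer-dimer ground states on unimodular bipartite graphs. We also
use three other known ideas. The lower bound divides each weight between the
two ends of the edge, as in dual decomposition \cite{WJW,KPT}. The
distributions of the messages are followed by density evolution \cite{RU},
with a cap like the dilution parameter of \cite{W}. The patch is analyzed by
conditioning exponential weights to exceed thresholds, as in \cite{DFM}.

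\section{Contributions of this paper}
The main observation is that two successive rounds of BP give a lower bound on
the optimal cost of every instance (Lemma~\ref{lem:dual}). The messages need
not have converged, because monotonicity gives the error term a favorable sign.
This replaces the optimality argument on the infinite tree.

The same monotonicity shows that the edges chosen by $A$ in an even round are
among those chosen by $B$ in the round before. The difference of the two
cardinalities bounds the number of vertices to be patched. More generally, we
compare decisions made at different times by inclusion and counting. This
replaces endogeny.

After these reductions we need only one limit theorem, for sums over edges
(Theorem~\ref{thm:sums}), and the convergence of one sequence of distributions,
which follows from a sandwich argument. We do not reprove the auxiliary results
of \cite{K} on endogeny and on general initial conditions, as we have no use
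for them.

The RDE and its solution (Lemma~\ref{lem:rde}) are from \cite{K}, and we repeat
the short derivation. The description of decisions by an inequality on each
edge goes back to \cite{A}. Moving spare vertices to uncovered ones is also the
idea of the patch in \cite{K}. There BP is run on a randomly thinned graph so
that independent edges remain for the patch; we patch the output on the
original graph.

\section{Main results}
Fix $\alpha>1$, and let $|A|=n$ and $|B|=m=\lceil n/\alpha\rceil$, with $n$
large enough that $2\le m<n$. The edges of the complete bipartite graph
$K_{n,m}$ have i.i.d.\ exponential weights of mean $n$. Write $\Mn$ for the
minimum cost of a many-to-one matching. Let $w$ be the unique positive solution
of $w+e^{-w}=\alpha$, put $\gamma=we^w$, and let
$\Li(z)=-\int_0^z t^{-1}\log(1-t)\rd t$.

\begin{theorem}[Khandwawala \cite{K}]\label{thm:limit}
For every $\alpha>1$,
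\begin{equation}\label{eq:limit}
\lim_{n\to\infty}n^{-1}\sE\Mn=\calpha:=
-\Li(-\gamma^{-1})-\tfrac12\log^2(1+\gamma^{-1})+w\log(1+\gamma^{-1})+w .
\end{equation}
\end{theorem}

We next recall the BP algorithm of \cite{K}. For $a\in A$ and $b\in B$, write
$x^k_{ab}$ for the message from $a$ to $b$ at time $k$, and $y^k_{ab}$ for the
message from $b$ to $a$.
\begin{description}
\item[Initialization:] $x^0_{ab}=y^0_{ab}=0$.
\item[Update rule:]
\begin{equation}\label{eq:update}
x^{k+1}_{ab}=\min_{b'\ne b}\,(\xi_{ab'}-y^k_{ab'}),\qquad
y^{k+1}_{ab}=\min_{a'\ne a}\,(\xi_{a'b}-x^k_{a'b})^+ .
\end{equation}
\item[Decision rule:] Each $a\in A$ chooses one edge $ab$ that minimizes
$\xi_{ab}-y^k_{ab}$, breaking ties by a fixed ordering of the vertices. Each
$b\in B$ chooses all the edges $ab$ that minimize $(\xi_{ab}-x^k_{ab})^+$.
\end{description}
Let $\cA^k$ and $\cB^k$ be the sets of edges chosen by the two sides. The
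output at time $k$ is $\cM(\pi^k)=\cA^k\cup\cB^k$.

\begin{theorem}[Khandwawala \cite{K}]\label{thm:bp}
For every $\alpha>1$, the output $\cM(\pi^k)$ can be patched to get many-to-one
matchings $\cM^k_n$ such that
\begin{gather}
\lim_{k\to\infty}\limsup_{n\to\infty}
n^{-1}\sE\bigl|\cM^k_n\sym\cM(\pi^k)\bigr|=0,\label{eq:few}\\
\lim_{k\to\infty}\lim_{n\to\infty}n^{-1}\sE\xi(\cM^k_n)=\calpha.\label{eq:bp}
\end{gather}
Moreover, there is a greedy patch $\hM^k_n$, taking $O(n^2)$ operations, that
satisfies \eqref{eq:few}, and satisfies \eqref{eq:bp} with the inner limit
replaced by either $\liminf$ or $\limsup$.
\end{theorem}

We have added \eqref{eq:few} to the statement in \cite{K} to make the word
``patched'' precise. The patch $\cM^k_n$ consists of a slowly growing number of
further iterations, followed by the greedy patch. These iterations serve only
to make the inner limit in \eqref{eq:bp} exist. (The patching argument of
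\cite{K} bounds the upper limit.) One iteration takes $O(n^2)$ operations,
since only the two smallest terms at each vertex matter. So for fixed
$\epsilon>0$ and large $n$, BP with the greedy patch achieves expected cost at
most $(\calpha+\epsilon)n$ in $O(n^2)$ operations.

\section{Recursive distributional equation}
For an integrable random variable $Z$ and $\beta>0$, let $\Lambda_\beta Z$ have
the distribution of $\min_i(\zeta_i-Z_i)$. Here $(\zeta_i)$ is a Poisson
process of rate $\beta$ on $[0,\infty)$, and the $Z_i$ are i.i.d.\ copies of
$Z$, independent of it. The number of terms that are at most $t$ is Poisson
with mean $\beta\sE(t+Z)^+$, so
\begin{equation}\label{eq:Lambda}
\sP\{\Lambda_\beta Z>t\}=\exp\bigl(-\beta\sE(t+Z)^+\bigr),\qquad t\in\Real.
\end{equation}
The map $\Lambda_\beta$ reverses the stochastic order $\preceq$, and
$\Lambda_\beta(Z+c)\eqd\Lambda_\beta Z-c$ for every constant $c$. The limiting
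distributions of the messages will be those of
\begin{equation}\label{eq:evolution}
X_0=Y_0=0,\qquad X_{k+1}\eqd\Lambda_{1/\alpha}Y_k,\qquad
Y_{k+1}\eqd(\Lambda_1X_k)^+ .
\end{equation}

Say that $Z_n\to Z$ \emph{with moments} if $Z_n\to Z$ in distribution and
$\sup_n\sE|Z_n|^d<\infty$ for every $d\ge1$. Expectations of continuous
functions of polynomial growth then converge. The same holds for functions of
two independent sequences of this kind.

\begin{lemma}\label{lem:cont}
If $Z_n\to Z$ with moments and $\beta_n\to\beta>0$, then
$\Lambda_{\beta_n}Z_n\to\Lambda_\beta Z$ with moments.
\end{lemma}
\begin{proof}
Convergence in distribution follows from \eqref{eq:Lambda}. The moments are
bounded because, for $t>0$ and every $d\ge1$,
\[
\sP\{\Lambda_{\beta_n}Z_n>t\}\le e^{-\beta_n(t-\sE|Z_n|)},\qquad
\sP\{\Lambda_{\beta_n}Z_n\le-t\}\le\beta_n\sE(Z_n-t)^+
\le\beta_nt^{-d}\sE|Z_n|^{d+1}.\qedhere
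\]
\end{proof}

\subsection{Solution to the RDE}
\begin{lemma}\label{lem:rde}
The RDE $X\eqd\Lambda_{1/\alpha}Y$, $Y\eqd(\Lambda_1X)^+$ has exactly one
integrable solution. Its complementary cdfs $F(t)=\sP\{X>t\}$ and
$G(t)=\sP\{Y>t\}$ are given, for $t\ge0$, by
\begin{equation}\label{eq:FG}
F(t)=\frac w\alpha e^{-t/\alpha},\qquad
F(-t)=\frac{\gamma}{\gamma+e^{-t}},\qquad
G(t)=\frac{\alpha}{1+\gamma e^t},
\end{equation}
and $G=1$ on $(-\infty,0)$.
\end{lemma}
\begin{proof}
By \eqref{eq:Lambda}, the RDE says that $G=1$ on $(-\infty,0)$ and
\begin{equation}\label{eq:integral}
F(t)=\exp\Bigl(-\frac1\alpha\int_{-t}^\infty G\Bigr)\quad(t\in\Real),\qquad
G(t)=\exp\Bigl(-\int_{-t}^\infty F\Bigr)\quad(t\ge0).
\end{equation}
For $t>0$, the derivatives of $G(t)$ and $\alpha F(-t)$ are therefore
$-F(-t)G(t)$ and $F(-t)G(t)$. Hence $G(t)+\alpha F(-t)$ is constant on
$[0,\infty)$, and letting $t\to\infty$ shows that the constant is $\alpha$.

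Also $F(t)=F(0)e^{-t/\alpha}$ for $t\ge0$, so $G(0)=e^{-\alpha F(0)}$. Thus
$\alpha F(0)+e^{-\alpha F(0)}=\alpha$, which forces $\alpha F(0)=w$. Solving
$G'=-G(1-G/\alpha)$ with $G(0)=e^{-w}$, and using $1+\gamma=\alpha e^w$, gives
\eqref{eq:FG}.

Conversely, the functions \eqref{eq:FG} satisfy \eqref{eq:integral}, because
for $t\ge0$ they have
\[
\frac1\alpha\int_t^\infty G=\log(1+\gamma^{-1}e^{-t}),\qquad
\int_{-t}^\infty F=w+\log\frac{1+\gamma e^t}{1+\gamma}.\qedhere
\]
\end{proof}

From now on, $X$ and $Y$ are independent and have these distributions. All
their moments are finite.

\subsection{Convergence of the iterates}
\begin{lemma}\label{lem:conv}
As $k\to\infty$, $X_k\to X$ and $Y_k\to Y$ with moments.
\end{lemma}
\begin{proof}
The map $TZ=(\Lambda_1\Lambda_{1/\alpha}Z)^+$ preserves stochastic order, and
$Y_{k+2}\eqd TY_k$. We have
\[
0\preceq T0,\qquad T(Y+w)\eqd(\Lambda_1X+w)^+\preceq Y+w .
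\]
So $T^j0$ increases with $j$, $T^j(Y+w)$ decreases, and both lie between $0$
and $Y+w$. Both sequences therefore converge with moments. Their limits are
fixed points of $T$ by Lemma~\ref{lem:cont}, and so are distributed as $Y$ by
Lemma~\ref{lem:rde}.

Now $Y_0=0$, and $Y_1$ is exponential with mean $1$. For $t\ge w$,
\[
\sP\{Y+w>t\}=\frac{\alpha e^{-t}}{e^{-t}+w}\ge e^{-t},
\]
so $Y_1\preceq Y+w$. Hence both $Y_{2j}$ and $Y_{2j+1}$ lie between $T^j0$ and
$T^j(Y+w)$. This proves the claim for $Y_k$, and Lemma~\ref{lem:cont} gives it
for $X_k$.
\end{proof}

\subsection{Evaluating the cost}
For a polynomial $Q(z,x,y)$, define
\[
I(Q)=\frac1\alpha\sE\int_0^{(X+Y)^+}Q(z,X,Y)\rd z .
\]
\begin{lemma}\label{lem:cost}
$I(z)=\calpha$.
\end{lemma}
\begin{proof}
We have $\frac12((x+y)^+)^2=\int_{-\infty}^x(t+y)^+\rd t$ and
$\alpha^{-1}\sE(t+Y)^+=-\log F(t)$. Hence $I(z)=-\int_\Real F\log F$. Put
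$\rho=F(0)=w/\alpha$. Since $F'=-F/\alpha$ on $(0,\infty)$ and $F'=-F(1-F)$ on
$(-\infty,0)$, the substitution $u=F(t)$ gives
\[
I(z)=-\alpha\int_0^\rho\log u\rd u-\int_\rho^1\frac{\log u}{1-u}\rd u
=w-w\log\rho+\Li(1-\rho).
\]
This equals $\calpha$, by $\rho^{-1}=1+\gamma^{-1}$ and Landen's identity
$\Li(1-\rho)+\Li(1-\rho^{-1})=-\frac12\log^2\rho$. (The two sides of the
identity vanish at $\rho=1$ and have the same derivative.)
\end{proof}

\section{Belief propagation}
\subsection{Monotonicity and the decision rule}
The facts in this subsection hold for arbitrary nonnegative weights.

\begin{lemma}\label{lem:mono}
Let $h\ge0$ be even. On every edge, $y^j\ge y^h$ for all $j\ge h$, and
$x^i\le x^{h+1}$ for all $i\ge h+1$.
\end{lemma}
\begin{proof}
We have $y^{j-h}\ge0=y^0$, and each of the two updates in \eqref{eq:update}
reverses order. So $h$ updates give $y^j\ge y^h$, and one more gives
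$x^{j+1}\le x^{h+1}$.
\end{proof}

\begin{defnn}
An edge set $S$ has \emph{type} $(i,j)$ if
\[
\{e:\xi_e<x^i_e+y^j_e\}\subset S\subset\{e:\xi_e\le x^i_e+y^j_e\}.
\]
\end{defnn}

By \eqref{eq:update}, the edge $ab$ is a minimizer in the decision of $a$
exactly when $\xi_{ab}-y^k_{ab}\le x^{k+1}_{ab}$. It is the only minimizer when
the inequality is strict. So $\cA^k$ has type $(k+1,k)$. Similarly, since
$y^{k+1}\ge0$,
\[
\cB^k=\{e:\xi_e\le x^k_e+y^{k+1}_e\},
\]
which has type $(k,k+1)$. For even $l\ge2$, Lemma~\ref{lem:mono} gives
$x^{l+1}\le x^{l-1}$, and hence
\begin{equation}\label{eq:nested}
\cA^l\subset\cB^{l-1}.
\end{equation}

\subsection{Convergence of sums over edges}
\begin{theorem}\label{thm:sums}
Fix $i,j\ge1$ and a polynomial $Q$. For each $n$, let $S$ be a random edge set
of type $(i,j)$. Then, with $X_i$ and $Y_j$ independent,
\[
\lim_{n\to\infty}n^{-1}\sE\sum_{e\in S}Q(\xi_e,x^i_e,y^j_e)
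=\frac1\alpha\sE\int_0^{(X_i+Y_j)^+}Q(z,X_i,Y_j)\rd z .
\]
\end{theorem}
\begin{proof}
Put $r=\max(i,j)$, $d=\deg Q$ and $L=\log^2n$. Implied constants may depend on
$\alpha$, $r$ and $Q$.

\emph{Capping the messages.}
Let $s_v$ be the second smallest weight at the vertex $v$, and let
$s=\max_vs_v$. Take two disjoint groups of
$\lfloor m/2\rfloor\ge n/(3\alpha)$ edges at $v$. If $s_v>t$, then all the
weights in one of the groups exceed $t$. So
\begin{equation}\label{eq:second}
\sP\{s_v>t\}\le2e^{-t/(3\alpha)},
\end{equation}
and a union bound gives $\sE[s^d;\,rs>L]=o(n^{-2})$.

Every minimum in \eqref{eq:update} includes an edge of weight at most $s$. By
induction, all messages at time $k$ lie in $[-ks,ks]$. In particular, the edges
of $S$ have weight at most $2rs$.

Define \emph{capped} BP by replacing the result of each update by its minimum
with $L$. The capped messages lie in $[-L,L]$, so edges of weight greater than
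$2L$ can be ignored in computing them (an empty minimum then gives $L$). If
$rs\le L$, the capped and true messages agree up to time $r$.

\emph{Coupling with two trees.}
Realize the weights $\xi_{uv}$ as the first points of independent Poisson
processes $\Pi_{uv}$ of rate $1/n$. Fix an edge $e=ab$. We grow two trees of
depth $r$ in breadth-first order. Their vertices are labeled by vertices of
$K_{n,m}$, and their roots have labels $a$ and $b$. To process a tree vertex
with label $v$, inspect $\Pi_{uv}$ for every $u$ on the other side. For each
point $z\le2L$, attach a child with label $u$ by an edge of weight $z$. If
$uv=e$, or if $\Pi_{uv}$ has been inspected before, use a fresh independent
copy of the process in its place.

The two trees are independent of each other and of $\xi_e$. The weights from a
vertex to its children form a Poisson process on $[0,2L]$, of rate $m/n$ if its
label is in $A$ and of rate $1$ otherwise. The labels of the children are
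independent and uniform on the other side. Let $N$ be the total number of tree
vertices, and let $D$ be the event that some label occurs twice. Then
\[
\sP(D)\le\sE N^2/m=O(L^{2r}/n).
\]

A child produced by a fresh copy can occur only on $D$. Outside $D$, therefore,
the tree edges at a processed vertex are exactly the edges of $K_{n,m}$ at its
label, other than $e$, that have weight at most $2L$. So outside $D$ the capped
messages $x^i_e$ and $y^j_e$ equal the values $X'_i$ and $Y'_j$ obtained at the
two roots by running the capped recursion up the trees. These values are
independent, and their distributions are given by
\[
X'_0=Y'_0=0,\qquad X'_{k+1}\eqd\min(L,\Lambda_{m/n}Y'_k),\qquad
Y'_{k+1}\eqd\min\bigl(L,(\Lambda_1X'_k)^+\bigr).
\]
By Lemma~\ref{lem:cont} and induction, $X'_i\to X_i$ and $Y'_j\to Y_j$ with
moments as $n\to\infty$.

\emph{Taking expectations.}
Compare
\[
W=Q(\xi_e,x^i_e,y^j_e)\ind_{\{e\in S\}}\qquad\text{with}\qquad
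W'=Q(\xi_e,X'_i,Y'_j)\ind_{\{\xi_e<X'_i+Y'_j\}} .
\]
If $rs>L$, both are $O(s^d)$. If $rs\le L$, both are $O(L^d)$ and vanish unless
$\xi_e\le2L$. In this case they also agree almost surely outside $D$, because
$\sP\{\xi_e=X'_i+Y'_j\}=0$. Since $D$ is independent of $\xi_e$,
\[
\sE|W-W'|\le o(n^{-2})+O(L^d)\,\sP(D)\,\frac{2L}{n}=o(n^{-1}),
\]
uniformly in $e$. Summing over the $nm$ edges,
\[
n^{-1}\sE\sum_{e\in S}Q(\xi_e,x^i_e,y^j_e)
=\frac mn\sE\int_0^{(X'_i+Y'_j)^+}Q(z,X'_i,Y'_j)\,e^{-z/n}\rd z+o(1).
\]
Dropping the factor $e^{-z/n}$ costs $O(L^{d+2}/n)$. The integral is then a
continuous function of $(X'_i,Y'_j)$ of polynomial growth, and the theorem
follows.
\end{proof}

For random variables $R$ that depend on $n$ and $k$, write
\[
R\leadsto\lambda\qquad\text{if}\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}\bigl|n^{-1}\sE R-\lambda\bigr|=0 .
\]
Suppose that $S$ has type $(i,j)$, where $i$ and $j$ are functions of $k$ that
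tend to infinity. Theorem~\ref{thm:sums} and Lemma~\ref{lem:conv} give
\begin{equation}\label{eq:sums}
\sum_{e\in S}Q(\xi_e,x^i_e,y^j_e)\leadsto I(Q).
\end{equation}
Taking $S=\cA^k$, which has exactly $n$ edges, shows that $I(1)=1$. With
Lemma~\ref{lem:cost}, we conclude that for every such $S$,
\begin{equation}\label{eq:sizecost}
|S|\leadsto1,\qquad\xi(S)\leadsto\calpha .
\end{equation}

\subsection{Agreement of the decisions}
\begin{lemma}\label{lem:agree}
Let $S$ and $S'$ have types $(i,j)$ and $(i',j')$, where the four indices are
functions of $k$ and are all at least $k$. Then $|S\sym S'|\leadsto0$.
\end{lemma}
\begin{proof}
Let $h$ be the largest even integer less than $k$. The set
$S_0=\{e:\xi_e<x^i_e+y^h_e\}$ has type $(i,h)$. By Lemma~\ref{lem:mono}, it is
contained in both $S$ and $\cA^h$. So, by \eqref{eq:sizecost},
\[
|S\sym\cA^h|\le|S|+|\cA^h|-2|S_0|\leadsto0 .
\]
The same holds for $S'$, and the triangle inequality completes the proof.
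\end{proof}

\section{The lower bound}
From here on, $k\ge1$ and $l=2\lceil k/2\rceil$. The next lemma holds for
arbitrary nonnegative weights.

\begin{lemma}\label{lem:dual}
There is an edge set $\cC$ of type $(l-1,l)$ such that every many-to-one
matching $\cM$ satisfies
\begin{equation}\label{eq:dual}
2\xi(\cM)\ge\sum_{e\in\cA^l}(\xi_e+x^{l+1}_e-y^l_e)
+\sum_{e\in\cC}(\xi_e-x^{l-1}_e+y^l_e).
\end{equation}
\end{lemma}
\begin{proof}
Since $x^{l+1}\le x^{l-1}$, every edge satisfies
\[
2\xi_e\ge(\xi_e+x^{l+1}_e-y^l_e)+(\xi_e-x^{l-1}_e+y^l_e).
\]
Sum this over $e\in\cM$. Charge the first term to the endpoint of $e$ in $A$,
and the second to its endpoint in $B$. We minimize the total charge at each
vertex separately.

Fix $a\in A$, and put $u_b=\xi_{ab}-y^l_{ab}$. The edge $ab$ has charge
$u_b+\min_{b'\ne b}u_{b'}$. This is at least the sum of the two smallest $u$'s,
with equality for the edge of $\cA^l$ at $a$. Since $\cM$ has exactly one edge
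at $a$, we get the first sum in \eqref{eq:dual}.

Fix $b\in B$, put $v_a=\xi_{ab}-x^{l-1}_{ab}$, and number $A$ so that
$v_1\le v_2\le\cdots$. Then $y^l_{1b}=v_2^+$, and $y^l_{ab}=v_1^+$ for $a\ge2$.
The edge $ab$ has charge $g_a=v_a+y^l_{ab}$, and we must minimize
$\sum_{a\in J}g_a$ over nonempty $J\subset A$.
\begin{itemize}
\item If $v_2\le0$, then $g_a=v_a$ for all $a$, so $J=\{a:v_a\le0\}$ is
optimal.
\item If $v_2>0$, then $g_1=v_1+v_2$, and $g_a=v_a+v_1^+\ge\max(g_1,0)$ for
$a\ge2$. So $J=\{1\}$ is optimal.
\end{itemize}
In both cases, $J$ contains every $a$ with $v_a<y^l_{ab}$ and no $a$ with
$v_a>y^l_{ab}$. The edges selected in this way at all $b\in B$ form the
required set $\cC$.
\end{proof}

By \eqref{eq:sums}, the right-hand side of \eqref{eq:dual} tends, in the sense
of $\leadsto$, to $I(z+x-y)+I(z-x+y)=2I(z)=2\calpha$. Taking $\cM$ optimal, we
get
\begin{equation}\label{eq:lower}
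\liminf_{n\to\infty}n^{-1}\sE\Mn\ge\calpha .
\end{equation}

\section{The upper bound}
\subsection{Patching the output}
By \eqref{eq:nested}, $\cA^l\subset\cM(\pi^k)$, whether $k=l$ or $k=l-1$. The
greedy patch first discards the other edges of the output. Every vertex of $A$
now has degree $1$, but some set $U\subset B$ is uncovered. Each vertex of $U$
lies on an edge of $\cB^{l-1}\setminus\cA^l$. So \eqref{eq:nested} and
\eqref{eq:sizecost} give
\begin{equation}\label{eq:U}
|U|\le|\cB^{l-1}|-n\leadsto0 .
\end{equation}

Define
\[
p_a=\max_bx^1_{ab},\qquad q_b=\max_ay^l_{ab};
\]
thus $p_a$ is the second smallest weight at $a$. Each covered vertex of $B$
reserves its first partner in the fixed ordering. The other $n-m+|U|$ vertices
of $A$ are \emph{spare}. Go through $U$ in order. For each $b\in U$, choose a
spare vertex $a$, not chosen before, that minimizes $\xi_{ab}-p_a$, and replace
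the edge at $a$ by $ab$. This takes $O(n^2)$ operations and produces a
many-to-one matching $\hM^k_n$, with $|\hM^k_n\sym\cA^l|=2|U|$.

To bound the cost of the new edges, we use the fact that BP reveals little
about edges of large weight. Call $ab$ \emph{heavy} if $\xi_{ab}>p_a+q_b$. Let
$H$ be the set of heavy edges, and let $\cH$ be the $\sigma$-algebra generated
by $H$ and the weights of the edges outside $H$.

\begin{lemma}\label{lem:heavy}
The families $(p_a)$ and $(q_b)$ and the set $\cA^l$ are $\cH$-measurable.
Given $\cH$, the excesses $\xi_{ab}-p_a-q_b$, $ab\in H$, are i.i.d.\
exponential with mean $n$.
\end{lemma}
\begin{proof}
Change the weight of each heavy edge $ab$ to any value above $p_a+q_b$. We
claim that the messages $y^0,x^1,y^2,\ldots,y^l,x^{l+1}$ do not change. By
Lemma~\ref{lem:mono}, the original messages in this list satisfy
$x_{ab}\le p_a$ and $y_{ab}\le q_b$. Suppose that the inputs to an update are
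unchanged. Both before and after the change, a heavy edge contributes a term
greater than $p_a$ to an update at $a$, and greater than $q_b$ to an update at
$b$. So it does not attain the minimum, and the claim follows by induction.
Consequently $p$, $q$ and $H$ do not change. Neither does $\cA^l$, since an
edge with $\xi_e\le x^{l+1}_e+y^l_e$ is not heavy.

Now fix $H$ and the weights outside $H$. We have shown that the compatible
values of $(\xi_e)_{e\in H}$ form a union of orthants
$\prod_{ab\in H}(p_a+q_b,\infty)$, on each of which $p$, $q$ and $\cA^l$ are
constant. Any two such orthants intersect, so there is only one. The lemma
follows from the memoryless property of the exponential distribution.
\end{proof}

\begin{lemma}\label{lem:patch}
$\displaystyle\limsup_{k\to\infty}\limsup_{n\to\infty}
n^{-1}\sE\xi(\hM^k_n)\le\calpha$.
\end{lemma}
\begin{proof}
When $b\in U$ has its turn, there are at least $n-m+1$ candidates $a$. Their
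set is determined by $\cH$ and the weights at the earlier vertices of $U$.
Condition on this information. The chosen $a$ minimizes $\xi_{ab}-p_a-q_b$. If
some candidate edge is not heavy, this minimum is at most $0$. Otherwise, by
Lemma~\ref{lem:heavy}, it is exponential with mean at most
$n/(n-m+1)\le\alpha/(\alpha-1)$.

The $|U|$ new edges have distinct endpoints on both sides. So the
Cauchy--Schwarz inequality gives
\[
\sE\xi(\hM^k_n)\le\sE\xi(\cA^l)+\frac{\alpha}{\alpha-1}\sE|U|
+(\sE|U|)^{1/2}\Bigl[\Bigl(\sE\sum_{a\in A}p_a^2\Bigr)^{1/2}
+\Bigl(\sE\sum_{b\in B}q_b^2\Bigr)^{1/2}\Bigr].
\]
By \eqref{eq:second}, $\sE p_a^2\le36\alpha^2$. The maximum that defines $q_b$
is attained when $a$ minimizes $(\xi_{ab}-x^{l-1}_{ab})^+$, that is, on an edge
of $\cB^{l-1}$. Hence, by \eqref{eq:sums},
\[
\sum_{b\in B}q_b^2\le\sum_{e\in\cB^{l-1}}(y^l_e)^2\leadsto I(y^2)<\infty .
\]
The lemma now follows from \eqref{eq:U} and $\xi(\cA^l)\leadsto\calpha$.
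\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:limit}}
We have $\Mn\le\xi(\hM^k_n)$ for every $k$. So Lemma~\ref{lem:patch} gives
$\limsup_nn^{-1}\sE\Mn\le\calpha$, and \eqref{eq:lower} is the matching lower
bound.\qed

\subsection{Completing the proof of Theorem~\ref{thm:bp}}
Lemma~\ref{lem:patch} and \eqref{eq:lower} also show that
\begin{equation}\label{eq:greedycost}
\xi(\hM^k_n)\leadsto\calpha .
\end{equation}
Let $k'\ge k$ be any function of $k$, and let $l'$ and $U'$ be the values of
$l$ and $U$ for time $k'$. By \eqref{eq:U} and Lemma~\ref{lem:agree},
\[
\bigl|\hM^{k'}_n\sym\cM(\pi^k)\bigr|
\le2|U'|+|\cA^{l'}\sym\cA^k|+|\cA^{l'}\sym\cB^k|\leadsto0 .
\]
Since the function $k'$ was arbitrary,
\begin{equation}\label{eq:greedyfew}
\epsilon_k:=\sup_{k'\ge k}\limsup_{n\to\infty}
n^{-1}\sE\bigl|\hM^{k'}_n\sym\cM(\pi^k)\bigr|\to0
\qquad\text{as }k\to\infty .
\end{equation}
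The assertions about the greedy patch follow from \eqref{eq:greedycost} and the
case $k'=k$ of \eqref{eq:greedyfew}.

It remains to obtain a true inner limit in \eqref{eq:bp}. Fix $k$. By
\eqref{eq:greedycost} and \eqref{eq:greedyfew}, there are numbers
$\delta_{k'}\to0$ and integers $N_k<N_{k+1}<\cdots$ such that, for all $k'\ge k$
and $n\ge N_{k'}$,
\[
\bigl|n^{-1}\sE\xi(\hM^{k'}_n)-\calpha\bigr|\le\delta_{k'},\qquad
n^{-1}\sE\bigl|\hM^{k'}_n\sym\cM(\pi^k)\bigr|\le\epsilon_k+\delta_{k'} .
\]
Put $\cM^k_n=\hM^{k'}_n$ for $N_{k'}\le n<N_{k'+1}$, and $\cM^k_n=\hM^k_n$ for
$n<N_k$. Then the inner limit in \eqref{eq:bp} exists and equals $\calpha$, and
the upper limit in \eqref{eq:few} is at most $\epsilon_k$.\qed

\begin{thebibliography}{99}
\bibitem{A} D.~J. Aldous. The $\zeta(2)$ limit in the random assignment
problem. \emph{Random Structures Algorithms} 18 (2001), 381--418.

\bibitem{AB} D.~J. Aldous and A.~Bandyopadhyay. A survey of max-type recursive
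distributional equations. \emph{Ann. Appl. Probab.} 15 (2005), 1047--1110.

\bibitem{BKSS} A.~Ben-Dor, R.~M. Karp, B.~Schwikowski and R.~Shamir. The
restriction scaffold problem. \emph{J. Comput. Biol.} 10 (2003), 385--398.

\bibitem{DFM} M.~E. Dyer, A.~M. Frieze and C.~J.~H. McDiarmid. On linear
programs with random costs. \emph{Math. Programming} 35 (1986), 3--16.

\bibitem{EM} T.~Eiter and H.~Mannila. Distance measures for point sets and
their computation. \emph{Acta Inform.} 34 (1997), 109--133.

\bibitem{HW} M.~Hessler and J.~W\"astlund. Edge cover and polymatroid flow
problems. \emph{Electron. J. Probab.} 15 (2010), 2200--2219.

\bibitem{KL} M.~Kang and M.~Liu. Disordered monomer-dimer ground states on
bipartite graphs. arXiv:2612.23299 (2026).

\bibitem{K} M.~Khandwawala. Belief propagation for minimum weight many-to-one
matchings in the random complete graph. arXiv:1405.1292 (2014).

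\bibitem{KS} M.~Khandwawala and R.~Sundaresan. Belief propagation for optimal
edge cover in the random complete graph. \emph{Ann. Appl. Probab.} 24 (2014),
2414--2454.

\bibitem{KPT} N.~Komodakis, N.~Paragios and G.~Tziritas. MRF optimization via
dual decomposition: message-passing revisited. In \emph{Proc. IEEE
International Conference on Computer Vision} (2007).

\bibitem{LW} S.~Linusson and J.~W\"astlund. A proof of Parisi's conjecture on
the random assignment problem. \emph{Probab. Theory Related Fields} 128 (2004),
419--440.

\bibitem{RU} T.~J. Richardson and R.~L. Urbanke. The capacity of low-density
parity-check codes under message-passing decoding. \emph{IEEE Trans. Inform.
Theory} 47 (2001), 599--618.

\bibitem{SS} J.~Salez and D.~Shah. Belief propagation: an asymptotically
optimal algorithm for the random assignment problem. \emph{Math. Oper. Res.} 34
(2009), 468--480.

\bibitem{WJW} M.~J. Wainwright, T.~S. Jaakkola and A.~S. Willsky. Exact MAP
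estimates by (hyper)tree agreement. In \emph{Advances in Neural Information
Processing Systems 15} (2002).

\bibitem{W} J.~W\"astlund. Replica symmetry of the minimum matching.
\emph{Ann. of Math.} 175 (2012), 1061--1091.
\end{thebibliography}

\end{document}
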